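# Finite dimensional dynamics of the shot-noise mean field of quadratic integrate-and-fire neurons, and its collapse under resonant modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete mean field theory of a sparse network of quadratic integrate-and-fire neurons is a kinetic equation with a self-generated shot noise. The accuracy of its two circular cumulant reduction has been read as a sign that its collective dynamics has a low embedding dimensionality. We prove that, for a constant positive current, the unreduced equation has a global attractor of finite fractal dimension in the space of $H^1$ phase densities, and that the attractor consists of smooth densities. The in-degree is arbitrary. The pulse amplitudes may have both signs, provided that they are bounded, bounded away from zero and not excitatory on average. Finitely many samples of the firing rate determine the state on the attractor exactly. A finite dimensional attractor also exists for a positive, analytic, periodically modulated current whenever the associated Hill equation is stable. This condition cannot be dropped. Inside any instability tongue, for a purely inhibitory balanced network of large enough in-degree, an open set of densities collapses to complete synchrony and the firing rate is unbounded. No numerical value of the dimension is obtained.

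## 1 Introduction

In a sparse balanced network, neurons are driven by fluctuations that the network produces itself [1,2]. For quadratic integrate-and-fire neurons (QIFs), these fluctuations are well described by a Poissonian shot noise whose rate is proportional to the population firing rate. The resulting complete mean field theory predicts collective oscillations that the diffusion approximation misses [3,4].

Without noise, or with Cauchy noise, QIF populations admit exact finite dimensional descriptions [5–8]. For Gaussian noise, circular cumulants give approximate ones [9,10]. Ageeva and Goldobin [11] derived a two cumulant model for the shot noise and tested it with constant and periodically modulated currents. From its accuracy they inferred that the attracting regimes have a low embedding dimensionality in both cases. The success of a truncation leaves open whether the kinetic equation itself has finite dimensional dynamics, especially for strong pulses, where the truncation loses accuracy.

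Existing rigorous results do not answer this question. For leaky neurons with jumps, global convergence is known at weak connectivity [12]. For neurons with superlinear drift and Gaussian noise, there are time-averaged bounds on the inhibitory activity and convergence at weak coupling [13]. Inertial manifolds have been constructed for dissipative neural fields [14]. The shot-noise problem has two difficulties of its own. First, the noise switches off at complete synchrony, because all pulses then arrive when the neurons are at infinite voltage. Second, pulses smooth the density only through their random timing, and the law of that timing is no more regular than the density.

We study the equation
$$
\partial_tP+\partial_V\big[(I(t)+V^2)P\big]=K\nu\,\big[P(V+a,t)-P(V,t)\big],\qquad \nu=\lim_{V\to\infty}V^2P, \tag{1}
$$
with in-degree $K>0$ and current $I=I_0(1+\eta)$, $I_0>0$. We measure $V$ and $\nu$ in units of $\sqrt{I_0}$ and put $\tau=\sqrt{I_0}\,t$, $\alpha=a/\sqrt{I_0}$. The balanced scaling $I_0=i_0\sqrt K$, $a=g_0/\sqrt K$ gives $\alpha=g_0/(\sqrt{i_0}K^{3/4})$. The density of the genuine phase $\psi=2\arctan V$ obeys
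$$
\partial_\tau w+\partial_\psi\big\{[2+\eta(\tau)(1+\cos\psi)]w\big\}=K\nu\,(Q-1)w,\qquad \nu=2w(\pi,\tau). \tag{2}
$$
Here $Q$ is the push-forward under $V\mapsto V-\alpha$. We allow random amplitudes, in which case $Q$ is averaged over their law $p(d\alpha)$. The phase space $\mathcal P$ is the set of probability densities in $H^1$ of the circle, and $\|\cdot\|_k$ denotes the $H^k$ norm. Throughout, $\eta$ is real-analytic and $T$-periodic, and $1+\eta>0$. We use two conditions.

**(A)** The law $p$ has compact support in $\mathbb R\setminus\{0\}$, and $a_1=\int\alpha\,dp\ge0$. We write $a_2=\int\alpha^2dp$.

**(B)** All solutions of the Hill equation
$$
\ddot y+[1+\eta(\tau)]y=0 \tag{3}
$$
are bounded.

Condition (A) covers the model of [3,4,11] for all $K$ and $\alpha>0$. It also covers inhibition-dominated networks whose excitatory and inhibitory neurons are statistically identical, as in [2]. Condition (B) holds for a constant current.

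Under (A) and (B) we prove that (2) has a smooth global attractor of finite dimension (Theorem 1), which finitely many macroscopic observables parametrize exactly (Theorem 2). If the monodromy of (3) is hyperbolic, the pulses are identical, inhibitory and small, and $1\le K\le\alpha^{-3/2}$, there is no such attractor (Theorem 3).

Section 2 rewrites (2) as a random product of Möbius maps. Sections 3 and 4 remove the two difficulties named above. The attractor is constructed in Section 5 and embedded in Section 6. Section 7 treats resonant modulation, and Section 8 concludes.

## 2 Continuity equation in the frame of an uncoupled neuron

In Sections 2–6 we assume (A) and (B). Constants $C,c>0$ may depend on $K$, $p$ and $\eta$, but not on the solution.

By (B), Eq. (3) has a complex solution $\rho(\tau)e^{is(\tau)}$ with $T$-periodic $\rho>0$, $\dot s=\rho^{-2}$ and $s(0)=0$. Its real solutions are multiples of $\rho\sin(x-s)$. The voltage $V=-\dot y/y$ of an uncoupled neuron is therefore
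$$
V=-\dot\rho/\rho+\rho^{-2}\cot(x-s),\qquad x\in\mathbb T=\mathbb R/\pi\mathbb Z .
$$
We use $s$ as time and the label $x$ as the state, and write $d$ for the distance on $\mathbb T$. The label is constant between pulses, and the neuron fires when $s=x$ in $\mathbb T$. The function $h(s)=\rho^2$ is positive, analytic and periodic, with period $\beta=s(T)$. For a constant current, $h=1$ and $s=\tau$.

A pulse lowers $\cot(x-s)$ by $\alpha h(s)$. With $e_x=(\cos x,\sin x)$, this is the projective action of the parabolic matrix
$$
g_{s,\alpha}\,e_x=e_x-\alpha h(s)\sin(x-s)\,e_s .
$$
We identify a matrix $g\in SL_2(\mathbb R)$ with its circle map, whose derivative is $g'(x)=|ge_x|^{-2}$. For $g=g_{s,\alpha}$ and $u=x-s$,
$$
gx-x=\alpha hu^2+O(|u|^3),\qquad \ln g'(x)=2\alpha hu+\alpha^2h^2u^2+O(|u|^3),\qquad d(gx,x)\asymp d(x,s)^2. \tag{4}
$$

The law $\mu_s=f(x,s)\,dx$ of the label satisfies
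$$
\partial_sf=Kr(s)\,(Q_s-1)f,\qquad r(s)=f(s,s),\qquad Q_s=\int (g_{s,\alpha})_*\,p(d\alpha). \tag{5}
$$
The Sobolev norms of $f$ and $w$ are uniformly equivalent. The measure $r\,ds=\nu\,d\tau$ is the mean number of spikes of one neuron, and we put $N(s,s')=\int_s^{s'}r$.

Equation (5) is a locally Lipschitz ordinary differential equation in $H^1$ that preserves $\mathcal P$. Once $r$ is known, it is linear, with propagator
$$
U(s',s)=\mathbb E\,G_* . \tag{6}
$$
Here $G$ is the time-ordered product of the $g_{y,\alpha}$ over a Poisson process of intensity $Kr(y)\,dy\,p(d\alpha)$ on $[s,s']$. We denote by $Z$ the number of factors and by $X_s$ the label of a neuron driven by this process.

To bound the number of spikes, put $\chi=(1-u/\delta)_+$, where $u\in[0,\pi)$ represents $x-s$. For a Lipschitz function $\phi\ge0$ on $\mathbb T$,
$$
\frac{d}{ds}\int\chi\phi\,d\mu_s=-r\phi(s)+\frac1\delta\int_s^{s+\delta}\phi\,d\mu_s+Kr\iint\big[(\chi\phi)\circ g_{s,\alpha}-\chi\phi\big]\,d\mu_s\,dp. \tag{7}
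$$
For small $\delta$ the bracket vanishes unless $u\le2\delta$. If $\phi=1$, it is $O(\delta)$ by (4), so the last term is at most $r/2$ for $\delta\le\delta_0$. Integration gives
$$
N(s,s+\delta)\le4\sup_{s\le t\le s+\delta}\mu_t([t,t+\delta]),\qquad \delta\le\delta_0. \tag{8}
$$
Thus $N(s,s+\pi)\le C$, and solutions are global by Gronwall's inequality. Global existence does not need (B): on a bounded time interval the same coordinates can be used without periodicity of $\rho$.

The event $Z=0$ in (6) gives
$$
\mu_{s'}\ge e^{-KN(s,s')}\mu_s,\qquad r(y)\ge cf(y,s)\ \text{ for } s\le y\le s+\pi,\qquad N(s,s+\pi)\ge c. \tag{9}
$$

## 3 Repulsion from complete synchrony

A pulse has derivative $1$ at the firing point, so complete synchrony is linearly neutral. In this section we show that it repels all the same.

### 3.1 A measure of the width of the population

For a probability measure $\mu$ on $\mathbb T$, define
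$$
F_\mu(A)=\int\ln|Ae_x|^2\,d\mu(x),\qquad B(\mu)=\inf_{A\in SL_2(\mathbb R)}F_\mu(A)\le0 .
$$
The function $F_\mu$ is the potential of the conformal barycentre [15], which also appears in [5]. One may think of $B$ as the logarithm of the width of $\mu$. Jensen's inequality gives $B\ge-\ln(\pi\sup f)$. Also, $B$ is weakly upper semicontinuous and equals $-\infty$ on Dirac masses. Hence the variance
$$
\sigma^2(\mu)=\min_{\bar x}\int d(x,\bar x)^2d\mu(x)
$$
is bounded below on each weakly compact set $\{B\ge-R\}$.

From (6) we obtain the identity
$$
B(\mu_{s'})=B(\mu_s)+\Lambda+\inf_A\mathbb E\big[F_{\mu_s}(AG)-B(\mu_s)\big],\qquad \Lambda=\mathbb E\ln G'(X_s). \tag{10}
$$
The bracket is nonnegative. So $B$ can decrease by at most a constant in a bounded time. We shall use $\Lambda$ for the neurons near the centre of a narrow population, and the last term for the stray ones.

### 3.2 Second order expansion over a block of bursts

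For $j=1,2$ put $H_j(x)=\sum_{n=0}^{L-1}h(x+n\pi)^j$. The Fourier series of $h^j$ shows that $H_j/L$ converges in $C^1(\mathbb R)$, as $L\to\infty$, to a smooth, positive, $\pi$-periodic function $\bar h_j$. We can therefore fix $L\ge2$ such that
$$
a_2H_2-a_1H_1'+a_1H_1\frac{\bar h_1'}{\bar h_1}-\frac{Ka_1^2}{2}\Big|H_1\frac{\bar h_2}{\bar h_1}-H_2\Big|\ge c\quad\text{on }\mathbb R. \tag{11}
$$
Let $N_L$ bound $N$ on intervals of length $(L+1)\pi$, and put $b_0=e^{-KN_L}/4$. Call a time $s$ *admissible* if $\mathbb E\,d(X_s,s)^2\ge b_0$. This prevents a block from starting in the middle of a narrow burst.

Given $s_0$, let $\bar x\in[s_0,s_0+\pi)$ attain $\sigma^2=\sigma^2(\mu_{s_0})$, and put $s_1=\bar x+(L-\frac12)\pi$. Since $\sigma^2\le\pi^2/12$, we have $\mathbb E\,d(X_{s_0},\bar x+\pi/2)^2\ge1/4$. By (9), $s_1$ is admissible whether or not $s_0$ is.

Now suppose that $s_0$ is admissible. Let $\xi_s$ and $\hat s$ be the representatives of $X_s-\bar x$ and $s-\bar x$ in $(-\pi/2,\pi/2]$. Write $\xi=\xi_{s_0}$, and let a prime on a random variable denote an independent copy. The minimality of $\bar x$ gives $\mathbb E\xi=0$ and $\mathbb E\xi^2=\sigma^2$. Put
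$$
m=\mathbb E|\xi|^3,\qquad \Theta=\mathbb E\big[|\xi-\xi'|(\xi+\xi')\big],\qquad\text{so that } |\Theta|\le2\sigma^2 .
$$
Define the bounded functional
$$
\mathcal C(\mu)=\int\ln\bar h_1\,d\mu+\iint b(x)\,d(x,x')\,d\mu(x)\,d\mu(x'),\qquad b=\frac{Ka_1\bar h_2}{2\bar h_1}\ge0 .
$$
We claim that, on the block $[s_0,s_1]$,
$$
\Lambda+\mathcal C(\mu_{s_1})-\mathcal C(\mu_{s_0})\ge c\sigma^2-Cm. \tag{12}
$$
The left side is bounded and $m\ge\sigma^3$, so (12) is trivial if $\sigma\ge\sqrt{b_0}/2$. Otherwise admissibility gives $d(s_0,\bar x)\ge\sqrt{b_0}/2$, which we assume from now on.

*Moments.* Put $M(s)=\mathbb E|\xi_s|^3$ and $R(s)=\int_{s_0}^s|\hat y|^3r\,dy$. For $\phi=d(\cdot,\bar x)^3$, the bracket in (7) is at most $C\delta(|\xi_s|^3+|\hat s|^3)$. A small fixed $\delta$ therefore gives
$$
R(s)\le Cm+C\int_{s_0}^s(1+r)M .
$$
Also $dM/ds\le Cr(M+|\hat s|^3)$, because a pulse is Lipschitz and fixes $s$. Gronwall's inequality gives $M+R\le Cm$ on the block.

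Let $y_1,\dots,y_Z$ be the pulse times, and put $\Xi=\sup_s|\xi_s|+\max_i|\hat y_i|$. Then $\Xi\le C^{Z}(|\xi|+\sum_i|\hat y_i|)$. Given $Z$, the unordered times are independent with density $r/N(s_0,s_1)$. Hence, for every $k$,
$$
\mathbb E\,(1+Z)^k\Xi^3\le C_km,\qquad \sup_s|\xi_s-\xi|\le CZ\Xi^2, \tag{13}
$$
where the second bound follows from (4). Every $O(m)$ below comes from (13) and Hölder's inequality.

*Spikes and displacements.* Cut the block at the times $\bar x+(n+\frac12)\pi$ into intervals $J_n\ni\bar x+n\pi$, $0\le n<L$. On $J_n$ we have $h(s)=h_n+h_n'\hat s+O(\hat s^2)$, where $h_n,h_n'$ are the values of $h,h'$ at $\bar x+n\pi$.

Fix a small constant $\delta_1<\sqrt{b_0}/2$. On the event $\Xi<\delta_1$, pulses do not change the sign of $\xi_s-\hat s$. The neuron then fires exactly once in $J_n$, at a time $\bar x+n\pi+Y$. On the complementary event, which has probability $O(m)$, set $Y=0$. The number of spikes is always at most $C+Z$. Consequently, the image of $r\,ds|_{J_n}$ under $s\mapsto\hat s$ differs from the law of $Y$ by $O(m)$ in total variation, and $|Y-\xi|\le C(1+Z)\Xi^2$.

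By (4), a pulse at time $y\in J_n$ changes $\xi_s$ by
$$
\alpha h_n(\xi-\hat y)^2+O(Z\Xi^3). \tag{14}
$$
The pulses are independent of $\xi$. Summing (14) gives, with an error $O(m)$ in $L^1$,
$$
\mathbb E[\xi_{s_1}-\xi\mid\xi]=Ka_1H_1(\bar x)\,(\xi^2+\sigma^2)+\text{error}. \tag{15}
$$

*The mean logarithmic derivative.* By (4), the contribution of $J_n$ to $\Lambda$ is
$$
\Lambda_n=2Ka_1h_n\Gamma_n+2K(a_2h_n^2-a_1h_n')\sigma^2+O(m),\qquad \Gamma_n=\int_{J_n}\mathbb E(\xi_s-\hat s)\,r\,ds .
$$
The term $\Gamma_n$ appears to be of first order, but it is of second order. Write $\xi(t)=\xi_{\bar x+n\pi+t}$. Since $\mathbb EY'=\mathbb EY=\mathbb E\xi(Y)+O(m)$,
$$
\Gamma_n=\mathbb E[\xi(Y')-\xi(Y)]+O(m).
$$
When $\Xi<\delta_1$, a pulse at time $y\in J_n$ precedes the neuron's own spike exactly when $\xi_{y-}>\hat y$. Thus (14) gives
$$
\xi(Y')-\xi(Y)=\sum_{y_i\in J_n}\alpha_ih_n\big[\mathbf 1_{\hat y_i<Y'}(\xi-\hat y_i)^2-(\xi-\hat y_i)_+^2\big]+O(Z^2\Xi^3).
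$$
This also holds, trivially, when $\Xi\ge\delta_1$. Take expectations, symmetrize the first term in the two independent spike offsets, and replace those offsets by copies of $\xi$. The result is
$$
\Gamma_n=Ka_1h_n\Big[\tfrac12\mathbb E\big(\xi-\min(\xi',\xi'')\big)^2-\mathbb E(\xi-\xi')_+^2\Big]+O(m).
$$
Here $\mathbb E(\xi-\xi')_+^2=\sigma^2$ and $\mathbb E\min(\xi',\xi'')^2=\sigma^2-\Theta/2$, so the bracket equals $-\Theta/4$. With all coefficients evaluated at $\bar x$,
$$
\Lambda=2K(a_2H_2-a_1H_1')\sigma^2-\tfrac12K^2a_1^2H_2\Theta+O(m). \tag{16}
$$

*The correction.* The terms with $H_1'$ and $\Theta$ have no sign, and $\mathcal C$ is designed to cancel them. By (15), its first part changes by
$$
2Ka_1H_1(\bar h_1'/\bar h_1)\sigma^2+O(m).
$$
In the second part, the function $b(\bar x+\xi)d(\xi,\xi')-b(\bar x)|\xi-\xi'|$ has Lipschitz constant $O(t)$ on $[-t,t]^2$, so its mean changes by $O(m)$. By convexity and (15), the change of $\mathbb E|\xi_s-\xi_s'|$ is at least
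$$
\mathbb E\Big[\operatorname{sgn}(\xi-\xi')\big((\xi_{s_1}-\xi)-(\xi'_{s_1}-\xi')\big)\Big]=Ka_1H_1\Theta+O(m).
$$
We multiply this by $b(\bar x)\ge0$; this is the only use of $a_1\ge0$. Adding both changes to (16) and using (11) proves (12).

### 3.3 Pulses emitted by stray neurons

It remains to compensate the error $Cm$ in (12). Write $\mu=\mu_{s_0}$ and $B=B(\mu)$, and suppose that $\zeta=e^{B/2}$ is small. Call a matrix $A$ *focusing* if $F_\mu(A)<B/2$.

Let $x_A$ be the most contracted direction of $A$. Then
$$
|Ae_x|\ge\max\big(\|A\|^{-1},\ \|A\|\,|\sin(x-x_A)|\big). \tag{17}
$$
If $A$ is focusing, (17) implies that $\|A\|^{-2}<\zeta$ and that more than half of the mass satisfies $|\sin(x-x_A)|\le\zeta$. Indeed, the failure of either statement would give $F_\mu(A)\ge\ln\zeta$. So the directions of all focusing matrices lie within $C\zeta$ of one of them, which we call $x_*$.

Suppose that both $A$ and $Ag$ are focusing, where $g=g_{y,\alpha}$. Applying (17) to $Ag$ at the point $g^{-1}x_A$ gives $d(g^{-1}x_A,x_{Ag})\le C\zeta$. Hence $d(gx_*,x_*)\le C\zeta$, and (4) gives $d(y,x_*)\le C_1\sqrt\zeta$. For every other $y$ and every $A$, therefore,
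$$
[F_\mu(A)-B]+[F_\mu(Ag_{y,\alpha})-B]\ge|B|/2 .
$$
Keep only the events $Z=0$ and $Z=1$ in (10), and use (9). This gives
$$
B(\mu_{s_1})\ge B+\Lambda+c|B|\,q_*,\qquad q_*=\mu\{d(y,x_*)>C_1\sqrt\zeta\}. \tag{18}
$$

Fix $\delta>0$. For small enough $\zeta$ we have $\mu\{|\xi|>\delta\}\le C_\delta q_*$. This is clear if $d(\bar x,x_*)\le\delta/2$. Otherwise half of the mass is at distance at least $\delta/4$ from $\bar x$, so
$$
\delta^2/32\le\sigma^2\le\int d(x,x_*)^2d\mu\le C\zeta+Cq_*,
$$
and $q_*\ge c\delta^2$. In both cases $m\le\delta\sigma^2+C_\delta q_*$.

Choose $\delta$ small and then $R_0$ large. By (12) and (18), the functional $\mathcal H=B+\mathcal C$ satisfies
$$
\mathcal H(\mu_{s_1})\ge\mathcal H(\mu_{s_0})+c\sigma^2\qquad\text{whenever } B(\mu_{s_0})\le-R_0 . \tag{19}
$$
On any other block, $\mathcal H$ decreases by at most $C$. Along successive admissible times it thus stays above the minimum of its first value and $-R_0-C$. This bounds $\sigma$ from below, so (19) forces $B>-R_0$ after a bounded number of blocks. From then on $\mathcal H\ge-R_0-C$. We have proved the following statement.

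**Proposition 1.** *Assume (A) and (B). There is $\sigma_*>0$ such that $\sigma(\mu_s)\ge\sigma_*$ for every solution after a transient. The length of the transient is uniform on bounded subsets of $\mathcal P$.*

## 4 Smoothing by the self-generated shot noise

Proposition 1 concerns only the macroscopic shape of the density. We improve it first to a power-law bound on small scales, and then to control of derivatives.

### 4.1 Hölder continuity of the spike count

This step adapts the energy method of Gorodetski, Kleptsyn and Monakov [16] to Möbius maps. These maps preserve the measure $dx\,dx'/\sin^2(x-x')$ on pairs of points. Let $\varpi(g)\Phi=\Phi\circ(g\times g)^{-1}$ be the corresponding unitary representation.

After the transient, the product $G$ over $[s,s+\pi]$ satisfies $\|\mathbb E\varpi(G)\|\le1-c$. To see this, let $\Phi$ be a unit vector. The variance of $\varpi(G)\Phi$ is half the mean squared distance between two independent copies. The events $Z=0$, $Z=1$ and (9) then give
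$$
1-\|\mathbb E\varpi(G)\Phi\|^2\ge c\int_s^{s+\pi}\!\!\int\|\varpi(g_{y,\alpha})\Phi-\Phi\|^2\,p(d\alpha)\,f(y,s)\,dy .
$$
Suppose that the right side tends to zero along some sequence of solutions, times and unit vectors. Since $\sigma\ge\sigma_*$, we can pick two pulses whose fixed points stay apart and which both move $\Phi$ by $o(1)$. They move the first marginal of the probability measure with density $|\Phi|^2$ by $o(1)$ in total variation. A weak limit of these marginals is invariant under two nontrivial parabolic maps with different fixed points. This is impossible, because such a map preserves only the Dirac mass at its fixed point.

For a function $u$ of zero mean, put $\Phi_u(x,x')=\int_{x'}^xu$. Then $\Phi_{g_*u}=\varpi(g)\Phi_u$. For $0<\kappa<1/2$, the Gagliardo norm
$$
[u]=\big\|\,|\sin(x-x')|^{-\kappa}\Phi_u\big\|
$$
is equivalent to $\|u\|_{\kappa-1/2}$. The map $G$ changes the weight in this norm by a factor between $C^{-\kappa Z}$ and $C^{\kappa Z}$. For a small fixed $\kappa$ we obtain
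$$
[U(s+\pi,s)u]\le\big(1-c+\mathbb E(C^{\kappa Z}-1)\big)[u]\le(1-c/2)[u]. \tag{20}
$$
It follows that $[f(\cdot,s+\pi)-1/\pi]\le(1-c/2)[f(\cdot,s)-1/\pi]+C$. After a further transient, the primitive of $f-1/\pi$ is bounded in $H^{\kappa+1/2}\subset C^\kappa$. By (8),
$$
N(s,s+\delta)\le C\delta^\kappa,\qquad 0<\delta\le\pi. \tag{21}
$$

### 4.2 Gain of derivatives from one randomly timed pulse

The exponent $\kappa$ may be very small, and (21) would allow the spikes to concentrate near a Cantor set of times. Smoothing nevertheless occurs. We follow the flattening and mixing strategy of Bourgain and Gamburd [17], which Bourgain applied to stationary measures in [18]. We use one deep result.

**Flattening lemma** (Boutonnet, Ioana and Salehi Golsefidy [19, Lemma 4.1], for $PSL_2(\mathbb R)$). *Let $P_\delta$ be the normalized indicator of the $\delta$-ball about the identity, and let $H^{(t)}$ be the $t$-neighbourhood of $H$. Given $\kappa_1,\kappa_2>0$, there are $\gamma_1,\gamma_2>0$ such that the following holds for all small $\delta$. Suppose that $\theta$ is a symmetric probability measure supported in the ball of radius $\delta^{-\gamma_1}$, that $\|\theta*P_\delta\|_{L^2}\ge\delta^{-\kappa_1}$, and that $(\theta*\theta)(H^{(t)})\le\delta^{-\gamma_2}t^{\kappa_2}$ for all $t\ge\delta$ and all proper closed connected subgroups $H$. Then*
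$$
\|\theta*\theta*P_\delta\|_{L^2}\le\delta^{\gamma_2}\|\theta*P_\delta\|_{L^2}.
$$

Fix $\alpha\in\operatorname{supp}p$ and write $g_y=g_{y,\alpha}$; all bounds will be uniform in $\alpha$. Let $\Pi(g)u=\sqrt{(g^{-1})'}\;u\circ g^{-1}$ be the unitary action on $L^2(\mathbb T)$. Let $\lambda$ be a positive measure on an interval of length $\pi$, with $\lambda(J)\le C|J|^\kappa$ for all subintervals $J$. We claim that, for some $\varepsilon>0$,
$$
\|Wu\|_0\le C\|u\|_{-\varepsilon},\qquad W=\int\Pi(g_y)\,d\lambda(y). \tag{22}
$$
By adding and subtracting Lebesgue measure and normalizing, we may assume that $\lambda$ is a probability measure. Let $\theta$ be the law of $g_y^{-1}g_{y'}$ for independent $y,y'$ with law $\lambda$, and put $\theta_j=\theta^{*2^j}$. These measures are symmetric and compactly supported, and $\Pi(\theta_j)=(W^*W)^{2^j}$.

*Escape from subgroups.* Let the group act on the closed Poincaré disc, with boundary $\mathbb T$. For each $z$ in this disc, the analytic curve $y\mapsto g_yz$ is nonconstant. Indeed, suppose that $g_yz=z'$ for all $y$. If $z$ is on the boundary, the choice $y=z$ gives $z'=z$. If $z$ is interior, then $z$ and $z'$ have the same Poisson kernel at every $y$, since $g_y$ fixes $y$ with derivative $1$; again $z'=z$. But $g_y$ fixes no point other than $y$.

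The matrix $g_{y+\beta}$ is a rotation conjugate of $g_y$. Compactness therefore gives an integer $k_0$ with $\sum_{k=1}^{k_0}|\partial_y^k(g_yz)|\ge c$ for all $y,z,\alpha$. Our interval splits into boundedly many pieces, on each of which one of these derivatives has its real or imaginary part bounded away from zero. By the one-dimensional sublevel set estimate, for $t\le1$ and any $z'$, the set $\{y:|g_yz-z'|\le t\}$ is covered by boundedly many intervals of length $Ct^{1/k_0}$. Its $\lambda$-measure is at most $Ct^{\kappa/k_0}$.

Every proper closed connected subgroup $H$ fixes some point $z$ of the closed disc. A sample from $\theta_j$ has the form $Ag_{y'}$, with $A$ bounded and independent of $y'$. If it lies in $H^{(t)}$, then $|g_{y'}z-A^{-1}z|\le C_jt$. Hence $\theta_j(H^{(t)})\le C_jt^{\kappa/k_0}$.

Apply the flattening lemma with $\kappa_1=1/12$ and $\kappa_2=\kappa/k_0$. The norm $\|\theta_j*P_\delta\|_{L^2}$ does not increase with $j$, and it is at most $\delta^{-2}$ for $j=0$. For the fixed index $j=\lceil2/\gamma_2\rceil$ and all small $\delta$, we get
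$$
\|\theta_j*P_\delta\|_{L^2}\le\delta^{-1/12}. \tag{23}
$$

*Mixing.* Let $u=\sum u_le^{2ilx}$ be a unit vector with frequencies $n\le|l|<2n$. Write $g=R_1D_tR_2$, with rotations $R_1,R_2$ and $D_t=\operatorname{diag}(e^t,e^{-t})$. Haar measure is proportional to $\sinh2t\,dt\,dR_1dR_2$. The circle maps $D_t^{\pm1}$ have derivatives $(\cosh2t\pm\sinh2t\cos2x)^{-1}$. For bounded $t$, on each arc of a fixed finite partition, either their second or their third derivative is at least $ct$ in modulus. By van der Corput's lemma, the Fourier matrix elements of $\Pi(D_t)$ in column $l$ are $O((t|l|)^{-1/3})$. Parseval's identity in $R_1$ and $R_2$ then gives, for any compact set $\mathcal B$ in the group,
$$
\int_{\mathcal B}|\langle\Pi(g)u,u\rangle|^2dg\le C_{\mathcal B}\,n^{-2/3}. \tag{24}
$$

Take $\delta=n^{-2}$, so that $\|\Pi(P_\delta)u-u\|_0\le C/n$. The spectral theorem, the Cauchy–Schwarz inequality, (23) and (24) give
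$$
\|Wu\|_0^{2^{j+1}}\le\langle\Pi(\theta_j)u,u\rangle\le Cn^{1/6}n^{-1/3}+C/n\le Cn^{-1/6}.
$$
Summing over dyadic $n$ proves (22) for any $\varepsilon<2^{-j}/12$.

*Return to densities.* The $k$-th derivative of $(g_y)_*u$ has the form $\sum_{i\le k}\phi_i(x,y)\,\Pi(g_y)u^{(i)}$, with uniformly smooth $\phi_i$. Expand each $\phi_i$ in a Fourier series in $x$. Each coefficient, multiplied by $r(y)\,dy$, is a combination of four positive measures satisfying (21), with constants summable over the series. We apply (22) to them and average over $\alpha$. For integers $k\ge0$ and $s\le s'\le s+\pi$, this gives
$$
\|W_{s,s'}u\|_k\le C_k\|u\|_{k-\varepsilon},\qquad W_{s,s'}=\int_s^{s'}Q_y\,r(y)\,dy .
$$
The operator $\tilde U=e^{KN}U$ is bounded on $H^k$ and satisfies
$$
\tilde U(s',s)=1+KW_{s,s'}+K^2\int_s^{s'}\tilde U(s',y)\,Q_yW_{s,y}\,r(y)\,dy .
$$
Using $N(s,s+\pi)\ge c$ and then interpolating, we find
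$$
\|U(s+\pi,s)u\|_k\le e^{-Kc}\|u\|_k+C_k\|u\|_{k-\varepsilon}\le(1-c')\|u\|_k+C_k'\|u\|_{\kappa-1/2}.
$$
Iterating this inequality together with (20) proves the following statement.

**Proposition 2.** *Assume (A) and (B). There are $\gamma>0$ and constants $C_k$ such that, along every solution, for all integers $k\ge0$ and all $u\in H^k$ of zero mean,*
$$
\|U(s',s)u\|_k\le C_ke^{-\gamma(s'-s)}\|u\|_k,\qquad s'\ge s\ge s_*. \tag{25}
$$
*The time $s_*$ is uniform on bounded subsets of $\mathcal P$.*

## 5 Global attractor and its dimension

Split the solution as
$$
f(\cdot,s)=U(s,s_*)\big[f(\cdot,s_*)-\pi^{-1}\big]+U(s,s_*)\pi^{-1}.
$$
By (25), the first term tends to zero exponentially in $H^1$. The second is a probability density, equal to
$$
\pi^{-1}+K\int_{s_*}^sU(s,y)\,(Q_y-1)\pi^{-1}\,r(y)\,dy .
$$
By (8) and (25), it is bounded in every $H^k$ by a constant independent of the solution.

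Thus the continuous period map $S:w(\cdot,0)\mapsto w(\cdot,T)$ has a compact set of smooth densities that attracts all bounded subsets of the complete metric space $\mathcal P$. A continuous map with a compact attracting set has a global attractor: a compact set $\mathcal A=S\mathcal A$, contained in that set, which attracts all bounded sets [20]. Each point of $\mathcal A$ lies on a bounded solution defined for all real times. On such a solution, (25) holds for all $s'\ge s$.

To estimate the dimension we use the covering argument of [21]. Let $f,\tilde f$ start in $\mathcal A$. Their difference $u$ satisfies
$$
u(\cdot,s)=U(s,0)u(\cdot,0)+K\int_0^su(y,y)\,U(s,y)(Q_y-1)\tilde f(\cdot,y)\,dy, \tag{26}
$$
where $U$ is the propagator of $f$. On a bounded time interval, Gronwall's inequality gives $|u(y,y)|\le C\|u(\cdot,0)\|_1$. Also, $\tilde f$ is bounded in $H^2$. For a large fixed $n$ and all $w,\tilde w\in\mathcal A$, we therefore have
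$$
S^nw-S^n\tilde w=v_1+v_2,\qquad \|v_1\|_1\le\tfrac18\|w-\tilde w\|_1,\qquad \|v_2\|_2\le C\|w-\tilde w\|_1 .
$$
Cover the $H^2$ ball of radius $C$ by $n_0$ balls of radius $1/8$ in $H^1$. Consider the part of $\mathcal A$ in a ball of radius $t$ centred on $\mathcal A$. Its image under $S^n$ lies in $n_0$ balls of radius $t/4$, hence in $n_0$ balls of radius $t/2$ centred on $\mathcal A$. Since $S^n\mathcal A=\mathcal A$, the upper box-counting dimension of $\mathcal A$ is at most $\log_2n_0$.

If $\eta=0$, the flow commutes with $S$ and maps $\mathcal A$ to compact $S$-invariant sets. It therefore preserves $\mathcal A$. This completes the proof of the main result.

**Theorem 1.** *Let $K>0$, and assume (A) and (B). Then the period map of Eq. (2) has a compact invariant set $\mathcal A\subset\mathcal P$ with the following properties.*

1. *It attracts every bounded subset of $\mathcal P$ in the $H^1$ norm. In particular, $\limsup_{\tau\to\infty}\nu(\tau)$ is bounded by a constant independent of the initial density.*
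2. *It is bounded in every $H^k$.*
3. *Its upper box-counting dimension $d_{\mathcal A}$ in $H^1$ is finite.*

*For a constant current, $\mathcal A$ is the global attractor of the continuous-time flow.*

## 6 Embedding of the attractor by macroscopic observables

We use a sampling argument in the spirit of Kukavica and Robinson [22]. Suppose that each pair $\omega=(w,\tilde w)$ of distinct points of $\mathcal A$ is assigned a real-analytic function $u_\omega\not\equiv0$ on $\mathbb R$. Suppose also that $\omega\mapsto u_\omega$ is Hölder continuous, with every exponent below $1$, in every $C^k$ norm on compact intervals. We claim that, for $n>2d_{\mathcal A}$ and almost every $(t_1,\dots,t_n)$, no $u_\omega$ vanishes at all the $t_i$.

By passing to real or imaginary parts, we may take $u_\omega$ real. Each zero of $u_\omega$ is a simple zero of some derivative $u_\omega^{(k)}$. It lies in an interval with rational endpoints on which $|u_\omega^{(k+1)}|\ge1/l$, for some integer $l$. For fixed $k$, $l$ and interval, this zero is a Hölder function of $\omega$, with every exponent below $1$, wherever it is defined. The exceptional vectors $(t_1,\dots,t_n)$ thus lie in countably many such Hölder images of subsets of $\mathcal A\times\mathcal A$. Their Hausdorff dimension is at most $2d_{\mathcal A}<n$, which proves the claim.

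The first observable is the generating function of the Kuramoto–Daido order parameters $z_l$,
$$
\mathcal F_w(k)=\int\exp(ke^{i\psi})\,w\,d\psi=\sum_{l\ge0}z_l\frac{k^l}{l!}.
$$
Its logarithm generates the circular cumulants [9]. It is entire in $k$, depends linearly and continuously on $w$, and determines $w$. So the claim applies to $\mathcal F_w-\mathcal F_{\tilde w}$.

The second observable is the firing rate. Let $\eta=0$. We show that solutions on $\mathcal A$ are analytic in time; general results of this kind are in [23]. By (2) and Theorem 1, each $w_k=\partial_\tau^kw$ is bounded in every Sobolev space. For $k\ge1$ it has zero mean. Writing $U$ in the variable $\psi$ and using (25), we have
$$
w_k(\tau)=K\sum_{j=1}^k\binom kj\int_{-\infty}^\tau\nu^{(j)}(y)\,U(\tau,y)(Q-1)w_{k-j}(y)\,dy .
$$
In the term $j=k$ we integrate by parts. This is allowed because $U(\tau,y)(Q-1)w(y)$ and its $y$-derivative decay exponentially in $H^1$, by (25) and the smoothness of $w$. The numbers $c_k=\sup_\tau\|w_k\|_1/k!$ then satisfy
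$$
c_k\le Cc_{k-1}+C\sum_{j=1}^{k-1}c_jc_{k-j},\qquad k\ge2 .
$$
They are dominated by the Taylor coefficients of the analytic solution of $v=c_1t+Ctv+Cv^2$ with $v(0)=0$. Hence $c_k\le C^k$, and $\nu$ is analytic on $\mathbb R$.

If two solutions on $\mathcal A$ have the same firing rate at all times, they solve the same linear equation, and (25) shows that they coincide. On compact intervals, $\nu-\tilde\nu$ is $O(\|w-\tilde w\|_1)$ by Gronwall's inequality, and it is bounded in every $C^k$. Interpolation gives the required Hölder dependence. So the claim applies to $\nu-\tilde\nu$ as well.

**Theorem 2.** *Assume (A) and (B), and let $n>2d_{\mathcal A}$.*

1. *For almost every $(k_1,\dots,k_n)\in\mathbb R^n$, the map $w\mapsto(\mathcal F_w(k_1),\dots,\mathcal F_w(k_n))$ is injective on $\mathcal A$.*
2. *For a constant current, the firing rate on $\mathcal A$ is real-analytic in time. For almost every $(\tau_1,\dots,\tau_n)\in\mathbb R^n$, the map $w(\cdot,0)\mapsto(\nu(\tau_1),\dots,\nu(\tau_n))$ is injective on $\mathcal A$.*

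Since $\mathcal A$ is compact, both maps are homeomorphisms onto their images. The $n$ observables therefore obey an exact closed evolution law on the attractor. The sampling times may be taken in an arbitrarily short window.

## 7 Resonant modulation of the excitatory current

Now let the monodromy of (3) be hyperbolic, let all pulses have one amplitude $\alpha>0$, and let $1\le K\le\alpha^{-3/2}$. In this section $C,c$ depend only on $\eta$, while $C'$ may also depend on $K$ and $\alpha$.

The solutions of (3) are
$$
y=c_+e^{\lambda\tau/2}y_+(\tau)+c_-e^{-\lambda\tau/2}y_-(\tau),
$$
with $\lambda>0$ and $y_\pm$ both periodic or both antiperiodic. The coordinate $z=e^{-\lambda\tau}c_-/c_+$ is a $T$-periodic Möbius function of $V$, and $\dot z=-\lambda z$ between pulses. Let $\psi_*(\tau)$ be the phase of the attracting orbit $z=0$.

Put $\vartheta=\arctan z$, and let $\vartheta_{\rm sp}(\tau)\in(-\pi/2,\pi/2]$ correspond to $V=\infty$. For small $\alpha$, a pulse moves $\vartheta$ by an amount comparable to $\alpha\,d(\vartheta,\vartheta_{\rm sp})^2$. The function $\vartheta_{\rm sp}$ has simple zeros at the zeros $\tau_1<\tau_2<\cdots$ of $y_+$. Since $1+\eta>0$, there is at least one in each period. Inhibition only delays spikes, so a neuron fires at most $C$ times per period.

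### 7.1 Contraction near the attracting orbit

For a small $\delta=\delta(\eta)$, put
$$
\ell=\frac{\delta}{1+K\alpha},\qquad q=K(\alpha/\ell)^4,\qquad \Omega=\min(1,z^4/\ell^4).
$$
Between pulses $\Omega$ does not increase. A pulse increases it by at most
$$
C\big[\alpha\ell\,\Omega+(\alpha/\ell)\,\Omega^{3/4}\vartheta_{\rm sp}^2+(\alpha/\ell)^4\vartheta_{\rm sp}^4\big]. \tag{27}
$$
For $|z|\le\ell$ this follows by expanding the fourth power, and for $|z|>\ell$ there is no increase.

Consider one period, or an initial part of it. Let $D$ be the sum of the upward jumps of $\Omega$, let $\Omega^*=\sup\Omega$, and put $M=\mathbb E\Omega_0$, $M^*=\mathbb E\Omega^*$. At a spike $\vartheta=\vartheta_{\rm sp}$, so $\int\nu\,\vartheta_{\rm sp}^4\,d\tau\le CM^*$. We integrate (27) against $K\nu\,d\tau$, use $K\alpha\ell\le\delta$, and apply Young's inequality to the middle term. This gives
$$
\mathbb E[D\mid z_0]\le C\delta\,\mathbb E[\Omega^*\mid z_0]+CqM^*+C'(M^*)^2,
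$$
with $C$ independent of $\delta$. Also $\Omega^*\le\Omega_0+D$, and $M^*$ is continuous in the length of the time interval. If $\delta$ and $q$ are small, and $M$ is small depending on $K$ and $\alpha$, it follows that
$$
M^*\le2M,\qquad \mathbb E[D\mid z_0]\le C\delta\,\Omega_0+CqM. \tag{28}
$$
By the first bound, we may shift the origin of time so that it is not a zero of $y_+$.

If $\Omega_0\le1/2$, then $\Omega_T\le e^{-4\lambda T}\Omega_0+2D$. Indeed, either $\Omega$ stays below $1$ and decays at rate $4\lambda$ between pulses, or $D\ge1/2$. Put $\bar\Omega=\min(\Omega,1/2)$ and $\bar M_j=\mathbb E\bar\Omega_{jT}$. We now fix $\delta$ so small that, for some $c_1\in(0,1/4]$,
$$
\mathbb E[\bar\Omega_T\mid z_0]\le\big(1-c_1\mathbf 1_{\Omega_0\le1/2}\big)\bar\Omega_0+Cq\bar M_0. \tag{29}
$$
In particular $\bar M_{j+1}\le(1+Cq)\bar M_j$ as long as $\bar M_j$ is small.

### 7.2 Return of the stray neurons

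Fix a number $n$ of periods and let $\bar M_0\to0$. By (28), $\sup_{[0,nT]}|z|\to0$ in probability. So $\nu\,d\tau$ converges weakly to a sum of unit masses at the $\tau_j$. The random Möbius map over $[0,nT]$ then converges in law to the map with independent Poisson numbers $Z_j$ of pulses, of mean $K$, at the times $\tau_j$. These pulses fix $z=0$, so in the limit
$$
\frac1{z_{nT}}=e^{\lambda nT}\Big(\frac1{z_0}+\sum_jA_jZ_je^{-\lambda\tau_j}\Big),\qquad |A_j|\ge c\alpha .
$$
Given the other $Z_j$, at most one value of $Z_1$ makes the modulus of the right side smaller than $c\alpha e^{\lambda nT}$. Since $K\ge1$, that value has probability at most $1/e$.

We can therefore choose $n\le C\ln(1/(\alpha\ell))$ so that, in the limit, $|z_{nT}|\le\ell/4$ with probability at least $1-1/e$. Convergence of the matrices is uniform convergence of the circle maps. For small $\bar M_0$, we thus have $|z_{nT}|\le\ell/2$ with probability at least $1/2$, uniformly in $z_0$. Hence
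$$
\mathbb E[\bar\Omega_{nT}\mid z_0]\le\tfrac34\bar\Omega_0\qquad\text{when }\Omega_0>1/2 .
$$

For $\Omega_0\le1/2$ we iterate (29). Together the two cases give
$$
\bar M_n\le\big[1-c_1+Cnq(1+Cq)^n\big]\bar M_0 .
$$
The condition $K\le\alpha^{-3/2}$ implies $q\le C(K\alpha^4+K^5\alpha^8)\le C\alpha^{1/2}$ and $n\le C\ln(1/\alpha)$. For small $\alpha$ the bracket is at most $1-c_1/2$.

So $\bar M_j$ decays exponentially. By (28), $\mathbb E\Omega^*\le C'e^{-\gamma\tau}$ on the period containing $\tau$, for some $\gamma>0$. By Markov's inequality, at least half of the neurons fire within a time $C'e^{-\gamma\tau_j/4}$ of each late $\tau_j$. This proves the last result.

**Theorem 3.** *Suppose that the monodromy of (3) has trace larger than $2$ in modulus. There is $\alpha_0=\alpha_0(\eta)>0$ with the following property. Let all pulses have the amplitude $\alpha\in(0,\alpha_0]$, and let $1\le K\le\alpha^{-3/2}$. If $w(\cdot,0)\in\mathcal P$ and the quantity*
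$$
\int\operatorname{dist}\big(\psi,\psi_*(\tau)\big)^4\,w(\psi,\tau)\,d\psi
$$
*is small enough at $\tau=0$, then it tends to zero exponentially, and $\max_{[0,\tau]}\nu$ grows at least exponentially. In particular, the period map has no compact global attractor in $\mathcal P$.*

In the balanced scaling, $\alpha^{-3/2}$ is proportional to $K^{9/8}$. The hypotheses on $K$ and $\alpha$ thus hold for any fixed $i_0,g_0>0$ once $K$ is large. They also hold for any fixed $K\ge1$ once $i_0/g_0^2$ is large.

## 8 Conclusion

For a constant current, the long-time dynamics of the inhibitory shot-noise mean field is finite dimensional at every in-degree and every pulse amplitude. This includes the domain where both the diffusion approximation and the two cumulant model are inaccurate. The noise sustains itself, because a narrow population is driven away from synchrony at second order. A population of finite width, in turn, emits spikes that are spread widely enough in time to smooth its own density.

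Under periodic modulation, the Hill equation of a single uncoupled neuron decides whether this holds for all network parameters. If it is stable, the attractor exists for every $K$ and every amplitude law satisfying (A). If its monodromy is hyperbolic, a narrow population in a purely inhibitory balanced network of large in-degree extinguishes its own noise.

The two modulations tested in [11] lie on opposite sides of this criterion in the Mathieu stability chart [24]. The modulation $\eta=0.4\cos3\tau$ is in a stability band, and $\eta=0.4\cos2\tau$ is in the first instability tongue. Theorem 3 is local, so it is compatible with the bounded resonant response computed there. We have not evaluated $\alpha_0$ for that modulation.

The results concern the mean field equation, not a finite network. They do not cover net excitation or a nontrivial parabolic monodromy at a band edge. The proof also gives no numerical value of $d_{\mathcal A}$, and it remains open how $d_{\mathcal A}$ varies over the plane $(K,i_0/g_0^2)$.

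## References

1. C. van Vreeswijk, H. Sompolinsky, Science **274**, 1724 (1996).
2. N. Brunel, J. Comput. Neurosci. **8**, 183 (2000).
3. D.S. Goldobin, M. di Volo, A. Torcini, Phys. Rev. Lett. **133**, 238401 (2024).
4. D.S. Goldobin, M.V. Ageeva, M. di Volo, F. Tixidre, A. Torcini, Phys. Rev. E **112**, 034301 (2025).
5. S. Watanabe, S.H. Strogatz, Physica D **74**, 197 (1994).
6. E. Ott, T.M. Antonsen, Chaos **18**, 037113 (2008).
7. E. Montbrió, D. Pazó, A. Roxin, Phys. Rev. X **5**, 021028 (2015).
8. B. Pietras, R. Cestnik, A. Pikovsky, *Exact finite-dimensional description for networks of globally coupled spiking neurons*, arXiv:2209.00922.
9. I.V. Tyulkina, D.S. Goldobin, L.S. Klimenko, A. Pikovsky, Phys. Rev. Lett. **120**, 264101 (2018).
10. M. di Volo, M. Segneri, D.S. Goldobin, A. Politi, A. Torcini, Chaos **32**, 023120 (2022).
11. M.V. Ageeva, D.S. Goldobin, *Low dimensional dynamics of a sparse balanced synaptic network of quadratic integrate-and-fire neurons*, arXiv:2508.06253.
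12. G. Dumont, P. Gabriel, *The mean-field equation of a leaky integrate-and-fire neural network: measure solutions and steady states*, arXiv:1710.05596.
13. B. Perthame, C. Rieutord, D. Salort, *On the Integrate-and-Fire model with superlinear drift*, arXiv:2610.41497.
14. M. Rakotomalala, J. Zimmer, *Layered Dissipative Neural Fields: Bounding the Dimension of the Population Activity Manifold with Infinitely Many Neurons*, arXiv:2609.18774.
15. A. Douady, C.J. Earle, Acta Math. **157**, 23 (1986).
16. A. Gorodetski, V. Kleptsyn, G. Monakov, *Hölder regularity of stationary measures*, arXiv:2209.12342.
17. J. Bourgain, A. Gamburd, Invent. Math. **171**, 83 (2008).
18. J. Bourgain, *Finitely supported measures on $SL_2(\mathbb R)$ which are absolutely continuous at infinity*, in Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2050 (Springer, 2012).
19. R. Boutonnet, A. Ioana, A. Salehi Golsefidy, Invent. Math. **208**, 715 (2017); arXiv:1503.06473.
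20. J.K. Hale, *Asymptotic Behavior of Dissipative Systems* (AMS, 1988).
21. M. Efendiev, A. Miranville, S. Zelik, C. R. Acad. Sci. Paris Sér. I **330**, 713 (2000).
22. I. Kukavica, J.C. Robinson, Physica D **196**, 45 (2004).
23. J.K. Hale, G. Raugel, J. Math. Pures Appl. **82**, 1075 (2003).
24. W. Magnus, S. Winkler, *Hill's Equation* (Interscience, 1966).
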